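# Optimal difference sequences for Bayesian variable selection in ultrahigh dimensional partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian subset model of Wang, Cai and Li removes the nonparametric part of a partially linear model with a difference sequence whose order tends to infinity. We ask what a sequence of fixed order $m$ costs for variable selection, and which sequence costs least. We assume well-conditioned Gaussian covariates independent of the nonparametric covariate, errors of finite variance, a continuous nonparametric part, a sparse truth and prior, $(\ln n)^2=o(\ln p)$ and $\ln p/n\to\tau<\infty$. The posterior probability of the true model tends to one when the prior penalty per variable lies strictly inside an explicit window, and to zero when it lies strictly outside. The difference sequence determines the lower end of the window through a concave function computed from its spectrum. For each $\tau$ there is a unique best spectrum. The classical sequence of Hall, Kay and Titterington is best at $\tau=0$ and, if $m\ge2$, at no other $\tau$. As $\tau\to\infty$, the optimum converges to the spectrum of a running-mean sequence. An explicit mixture of these two spectra loses exactly $\frac12\ln\{1+(1-e^{-\tau})/m\}$ nats per observation, and no sequence of order $m$ loses less than $5/6$ of this amount.

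*AMS subject classifications:* primary 62G08; secondary 62J05, 62F15

*Keywords:* Bayesian variable selection; Difference sequence; Phase transition; Selection consistency

## 1. Introduction

The partially linear model (PLM)

$$Y=f(U)+X^\top\beta+\epsilon \tag{1}$$

combines a linear effect of $X\in\mathbb R^p$ with an unspecified effect of $U\in[0,1]$. A simple way to remove $f$ is to sort the sample by $U$ and take weighted differences of $m+1$ neighboring observations. The weights form a difference sequence of order $m$. This paper studies how to choose them when the goal is to find the support of $\beta$ and $p$ may be exponential in the sample size $n$.

For estimation with fixed $p$, the choice is well understood. Differencing inflates the variance of least squares by a factor that is at least $1+1/(2m)$ [18,19]. The minimum is attained by the sequence that Hall, Kay and Titterington [7] derived for variance estimation, which we call the HKT sequence. Later work trades this variance against the bias caused by $f$; see [3,5] for nonparametric regression and [20] for the PLM.

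For large $p$, Han et al. [8] studied estimation by pairwise differences, and Jeong and Ghosal [9] obtained Bayesian selection consistency with a spline prior on $f$. Wang, Cai and Li [17] built the difference sequence into the prior for $f$ and combined it with the diffusing prior of Narisetty and He [13]. They proved strong selection consistency when $\ln p=o(n)$, the errors are Gaussian, $f$ has Hölder smoothness above $1/2$, the model size is capped, and $m\to\infty$. In that limit all the sequences they allow behave alike.

Sharp results on selection are available for linear models. Information-theoretic thresholds were found in [10,16], and the constant for best subset selection in [15]. Penalties and posterior concentration were studied in [2,14], and maximal spurious correlations in [6]. These results do not cover differenced data, for which the least squares criterion is not matched to the covariance of the noise.

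In this paper we determine the exact effect of this mismatch on the posterior of [17]. We work with well-conditioned Gaussian designs independent of $U$, under $(\ln n)^2=o(\ln p)$ and $\ln p=O(n)$. The best spurious variable raises the log-likelihood by about $nG(\ln p/n)$, where $G$ is an explicit concave function of the spectrum of the sequence. This quantity is the sharp lower limit for the prior penalty (Theorem 4). The classical variance factor is only the slope $G'(0)$. We then minimize $G$ over all sequences of order $m$, and find that the minimizer changes with the dimension (Theorem 6). The exponential tilting behind $G$ is borrowed from random coding with Gaussian codebooks [4,11].

Section 2 contains the model and the results, and Section 3 compares some standard sequences. Proofs are in Section 4, and Section 5 concludes.

## 2. Difference sequences and selection consistency

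### 2.1. Model and notation

Order the sample so that $U_1\le\dots\le U_n$. From now on $Y$, $\epsilon$ and $\alpha=(f(U_i))_{i\le n}$ are $n$-vectors, and $X$ is the $n\times p$ design matrix. The true model is $A=\{j:\beta_j\ne0\}$, and $s=|A|$. For a model $M\subset\{1,\dots,p\}$ put $h(M)=|M\triangle A|$. We write $|\cdot|$ also for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|y\|_V^2=y^\top Vy$.

A difference sequence of order $m$ consists of reals $d_1,\dots,d_{m+1}$ with $\sum d_k=0$ and $\sum d_k^2=1$. It defines the $(n-m)\times n$ matrix $D$ by $(Dy)_i=\sum_kd_ky_{i+m+1-k}$. Its spectrum is

$$w(\theta)=\Big|\sum_k d_ke^{\mathrm ik\theta}\Big|^2 .$$

Let $\langle\cdot\rangle$ denote the average over $\theta\in[0,2\pi)$. By the Fejér–Riesz theorem, the set $\mathcal W_m$ of spectra consists of the nonnegative cosine polynomials of degree at most $m$ with $w(0)=0$ and $\langle w\rangle=1$.

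The working model of [17] has a Gaussian likelihood involving only the included coefficients. The inclusion indicators $\gamma_j$ are independent Bernoulli$(q_n)$, the included coefficients are $N(0,\sigma^2\sigma_{1n}^2)$, and $\sigma^2\sim IG(a_0,b_0)$. The prior on $\alpha$ is Gaussian with precision $\sigma^{-2}\{(I-W)^{-1}-I\}$, where $W=C_0D^\top D$ and $0<C_0<\|D\|^{-2}$ is fixed. Integrating out the parameters gives

$$\Pr(\gamma=M\mid Y)\propto\pi(M)=\omega_n^{|M|}\,\Psi_M^{-1/2}\,(2b_0+R_M)^{-N/2}, \tag{2}$$

where $\omega_n=q_n/(1-q_n)$ and

$$\Psi_M=\det(I+\sigma_{1n}^2X_M^\top WX_M),\qquad R_M=\min_b\{\|Y-X_Mb\|_W^2+|b|^2/\sigma_{1n}^2\}.$$

In [17], $N=n+2a_0$; we use only $N/n\to1$. We take (2) as the definition of the posterior for any positive semidefinite $W$, and on all $2^p$ models.

### 2.2. The cost of differencing

Let $\mu$ be a compactly supported probability measure on $[0,\infty)$ that is not concentrated at $0$. For $t\ge0$ put

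$$F(t)=\frac12\int\ln(1+tx)\,d\mu(x),\qquad g(t)=\frac12\ln\frac{\int x\,d\mu(x)}{\int x(1+tx)^{-1}d\mu(x)} . \tag{3}$$

Define $G=G_\mu$ on $[0,\infty)$ by $G(F(t))=g(t)$. This function is unchanged by a dilation of $\mu$. When $\mu$ is the law of $w(\theta)$ for uniform $\theta$, we write $G_w$.

**Lemma 1.** *The function $G$ is concave, with $G(0)=0$, $G'\ge1$ and $G'(0)=\int x^2d\mu/(\int x\,d\mu)^2$. If $\mu$ is a point mass, then $G(x)=x$. For $w\in\mathcal W_m$, we have $G_w'(0)=\langle w^2\rangle$, and $G_w(x)-x$ increases to $-\frac12\langle\ln w\rangle$.*

### 2.3. Theoretical results

We impose the following conditions.

**Condition A** (Dimension and priors). $(\ln n)^2=o(\ln p)$ and $\tau_n=n^{-1}\ln p\to\tau\in[0,\infty)$. Moreover $q_n=O(1/p)$, $1+|\beta|^2=O(\sigma_{1n}^2)$, and $a_0,b_0>0$ are fixed.

**Condition B** (Design and true model). The rows of $X$ are independent $N(0,\Sigma)$, and $X$ is independent of $(\alpha,\epsilon)$. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$. Also $1\le s=o(n/\ln n)$ and $|\beta|\le n^{c_1}$ for a fixed $c_1$.

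**Condition C** (Errors). The $\epsilon_i$ are independent draws from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.

**Condition D** (Weights and nonparametric component). $W$ is nonrandom and positive semidefinite, with $\|W\|=O(1)$. Its empirical eigenvalue distribution converges to a law $\mu$ that is not concentrated at $0$. Finally, $\|\alpha\|_W^2=o_P(n)$.

**Remark 1.** Condition D holds for every fixed difference sequence and every continuous $f$, with $G=G_w$. Indeed, $D^\top D$ differs in rank at most $m$ from a circulant matrix with eigenvalues $w(2\pi k/n)$. Also $|D\alpha|^2=O\{\sum(\alpha_{i+1}-\alpha_i)^2\}=o(n)$, because at most $1/\eta$ spacings of the $U_i$ exceed $\eta$. If the $U_i$ are an ordered random sample, approximation by continuous functions extends this to all $f$ with $\mathrm Ef(U)^2<\infty$.

The next lemma bounds the fit that spurious variables can achieve. Call a sequence of pairs $(V,v)$ *regular* if $V$ satisfies the requirements on $W$ in Condition D, with the same $\mu$, and

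$$v^\top V^rv/\|v\|_V^2\to\textstyle\int x^rd\mu/\int x\,d\mu\qquad\text{for all integers }r\ge1 .$$

For an $n\times k$ matrix $Z$, let $\Gamma(Z)=\frac12\ln\{\|v\|_V^2/\min_b\|v-Zb\|_V^2\}$. Put $k_n=\lceil n/\sqrt{\ln p}\,\rceil$.

**Lemma 2.** *Assume Condition A, let $(V,v)$ be regular, and fix $\eta\in(0,1/4)$ and $C_1>0$. Let $Z$ be an $n\times k$ standard Gaussian matrix, and let $\Xi$ be nonrandom with Frobenius norm $\|\Xi\|_F^2\le C_1k$. There is a constant $C$ such that, for large $n$, all $1\le k\le k_n$ and all $y\ge0$,*

$$\Pr\{\Gamma(Z+\Xi)\ge(1+\eta)G(y)\}\le n^{Ck}e^{-(1-\eta)ny}. \tag{4}$$

*This holds uniformly over families of pairs that are uniformly regular.*

The prior acts through the penalty per variable, $\Lambda_n=\ln(\sigma_{1n}/\omega_n)$. We say that an estimate containing $o(\cdot)$ holds *uniformly* if, for each $\eta>0$, with probability tending to one it holds for all indices at once with the $o(1)$ factors bounded by $\eta$.

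**Lemma 3.** *Under Conditions A, B and D, uniformly over $1\le h(M)\le2s+k_n$,*

$$\ln\frac{\pi(M)}{\pi(A)}=(s-|M|)\Lambda_n+\frac N2\ln\frac{2b_0+R_A}{2b_0+R_M}+o\{h(M)\ln p\}. \tag{5}$$

Let $\Delta_M$ be the minimum of $(\beta-b)^\top\Sigma(\beta-b)$ over $b$ supported on $M$, and let $T_M=\frac n2\ln(1+\Delta_M/\sigma^2)$. Define

$$\underline\Lambda_n=nG(\tau_n),\qquad \overline\Lambda_n=\min_{|M|<s}\frac{T_M}{s-|M|}. \tag{6}$$

**Theorem 4** (Sharp window for the penalty). *Assume Conditions A–D.*

(i) *If $\liminf\Lambda_n/\underline\Lambda_n>1$ and $\limsup\Lambda_n/\overline\Lambda_n<1$, then $\Pr(\gamma=A\mid Y)\to1$ in probability.*

(ii) *If $\limsup\Lambda_n/\underline\Lambda_n<1$ or $\liminf\Lambda_n/\overline\Lambda_n>1$, then $\Pr(\gamma=A\mid Y)\to0$ in probability. Moreover, with probability tending to one, $A$ is not the posterior mode.*

The upper end of the window does not involve $W$, and the lower end does not involve $\beta$ or $\Sigma$. Put $c_w(\tau)=G_w(\tau)/\tau$ for $\tau>0$, and $c_w(0)=\langle w^2\rangle$.

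**Corollary 5.** *Fix a difference sequence with spectrum $w$. Assume Conditions B–D, the dimension requirements of Condition A, and $\overline\Lambda_n/\ln p\to\mathcal I$.*

(i) *If $c_w(\tau)<\lambda<\mathcal I$, then the choice $q_n=1/p$, $\sigma_{1n}=p^{\lambda-1}$ gives $\Pr(\gamma=A\mid Y)\to1$ in probability.*

(ii) *If $c_w(\tau)>\mathcal I$, then $\Pr(\gamma=A\mid Y)\to0$ in probability for every prior satisfying Condition A.*

**Remark 2.** Suppose that $\Sigma=I$, the errors are Gaussian and the nonzero coefficients are fixed. Then $\overline\Lambda_n/n$ is the constant that Jin et al. [10] identified as the supremum of the values of $\tau$ at which a support can be recovered in the linear model. Corollary 5 replaces $\tau$ by $G_w(\tau)$ in that criterion. Thus $G_w(\tau)-\tau$ is the loss caused by differencing, in nats per observation.

### 2.4. Choice of the sequence

Let $\psi(z)=(z+\dots+z^m)/m$, and define

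$$w_0(\theta)=1-\operatorname{Re}\psi(e^{\mathrm i\theta}),\qquad w_\infty(\theta)=\frac m{m+1}\,|1-\psi(e^{\mathrm i\theta})|^2 .$$

The first is the HKT spectrum. It is the unique minimizer of $c_w(0)=\langle w^2\rangle$, with value $1+1/(2m)$ [7]. The second belongs to the example given in [17], which compares each observation with the mean of its $m$ predecessors. We call this the running-mean sequence. For $x>0$ consider the mixture

$$w_x^\circ=\frac{2m\,w_0+(m+1)(e^x-1)\,w_\infty}{2m+(m+1)(e^x-1)}\in\mathcal W_m . \tag{7}$$

**Theorem 6** (Optimal sequences). *Fix $m\ge1$, and let $G_m^*(x)=\inf_{w\in\mathcal W_m}G_w(x)$ for $x>0$.*

(i) *The infimum is attained at exactly one spectrum $w_x^*$.*

(ii) *We have $w_x^*\to w_0$ as $x\to0$, and $w_x^*\to w_\infty$ as $x\to\infty$. If $m\ge2$, then $w_x^*\ne w_0$ for every $x>0$.*

(iii) *The mixture (7) has loss*

$$G_{w_x^\circ}(x)-x=L_m(x):=\frac12\ln\Big(1+\frac{1-e^{-x}}m\Big).$$

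*Furthermore,*

$$\varrho(x)L_m(x)\le G_m^*(x)-x\le L_m(x),\qquad \varrho(x)=\frac{e^{2x}-e^x}{e^{2x}-1-x}.$$

*The factor $\varrho(x)$ exceeds $5/6$, and it tends to one as $x\to0$ and as $x\to\infty$.*

(iv) *Let $W$ be as in Condition D. If $W$ annihilates constant vectors and $W_{jk}=0$ for $|j-k|>m$, then $G_\mu(x)\ge G_m^*(x)$.*

**Remark 3.** The best spectrum is $w_\tau^*$, so it can be chosen without knowledge of $\beta$, $\Sigma$, $\sigma$ or $f$. Part (iv) shows that it cannot be improved by letting the sequence vary along the sample, or by centering within blocks of length $m+1$.

## 3. Numerical study

Table 1 evaluates the two limits in Lemma 1 for some standard sequences. No simulation is involved. The ordinary differences are those with binomial weights, and the HKT coefficients are taken from [3].

**Table 1.** Cost of differencing at the two ends of the dimension range.

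| Sequence | $m$ | $G_w'(0)$ | $\lim_{x\to\infty}\{G_w(x)-x\}$ |
|---|---|---|---|
| First differences | 1 | 1.500 | 0.347 |
| HKT | 2 | **1.250** | 0.212 |
| Running mean | 2 | 1.278 | **0.203** |
| Ordinary | 2 | 1.944 | 0.896 |
| HKT | 3 | **1.167** | 0.153 |
| Running mean | 3 | 1.194 | **0.144** |
| Ordinary | 3 | 2.310 | 1.498 |

The HKT and running-mean sequences exchange ranks, although the gap between them is small. Ordinary differences are much worse, and they deteriorate as $m$ grows.

The hyperparameters used in the simulations of [17] correspond to $\Lambda_n/\ln p\to2.05$. Concavity gives $c_w(\tau)\le\langle w^2\rangle$, so this penalty clears the lower end of the window for every $\tau$, even with first differences. Hence $m\to\infty$ is not needed under our conditions. With ordinary third differences and $\tau=0$, the same penalty makes the posterior probability of the true model tend to zero, however strong the signal allowed by Conditions A and B.

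## 4. Technical proofs

In the proofs of Lemmas 2 and 3 and Theorem 4, we rescale so that $\sigma=1$ and $\int x\,d\mu=1$. This multiplies $b_0$ and $\sigma_{1n}$ by constants. It changes $\Lambda_n$ by $O(1)$, which is harmless because $\Lambda_n\ge\ln p-O(1)$. Write $\mu_r=\int x^rd\mu$, and let $c,C$ denote positive constants. Condition A gives

$$k_n\ln n=o(n),\qquad n\ln n=o(k_n\ln p).$$

Let $P_M$ be the projection onto the columns of $W^{1/2}X_M$, and put

$$W_M=W^{1/2}(I-P_M)W^{1/2},\qquad S_M=\|Y\|_{W_M}^2=\min_b\|Y-X_Mb\|_W^2 .$$

Then $0\preceq W_M\preceq W$, $W_MX_M=0$ and $\operatorname{rank}(W-W_M)\le|M|$. If $|M|=o(n)$, then $W_M$ has limiting eigenvalue distribution $\mu$. In particular, $W_M\succeq c\Pi$ for a projection $\Pi$ of rank at least $cn$. The same holds for $V$ in a regular pair.

We use two standard bounds, which follow from [12, Lemma 1] and a net argument. Let $Z$ be $n\times k$ standard Gaussian, let $V\succeq0$ have bounded norm, and let $y\in\mathbb R^n$. Each of

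$$\|Z^\top VZ-(\operatorname{tr}V)I\|\le C\{\sqrt{n(k+u)}+k+u\},\qquad |Z^\top y|^2\le C(k+u)|y|^2 \tag{8}$$

holds with probability at least $1-2e^{-u}$. In particular, $\max_j|X_j|^2=O(n)$ with probability tending to one.

**Proof of Lemma 1.** Put $x_t=x/(1+tx)$, so that $\partial_tx_t=-x_t^2$. Differentiating (3) gives

$$G'(F(t))=\frac{\int x_t^2\,d\mu}{(\int x_t\,d\mu)^2}\ge1 .$$

The logarithmic derivative of this ratio is $2(\int x_t^2/\int x_t-\int x_t^3/\int x_t^2)$, which is nonpositive by the Cauchy–Schwarz inequality. For $w\in\mathcal W_m$ and $t\to\infty$, we have $g(t)=\frac12\ln t+o(1)$ and $F(t)=\frac12\ln t+\frac12\langle\ln w\rangle+o(1)$. All the claims follow. □

**Proof of Lemma 2.** Put $V_t=V(I+tV)^{-1}$ and

$$\hat F(t)=\frac1{2n}\ln\det(I+tV),\qquad \hat g(t)=\frac12\ln\frac{\|v\|_V^2}{\|v\|_{V_t}^2}.$$

*Step 1: Comparison with $F$ and $g$.* Let $\hat\mu$ be the eigenvalue distribution of $V$, and let $\hat\nu$ be the spectral measure of $V$ at $V^{1/2}v/\|v\|_V$. They converge to $\mu$ and to $x\,d\mu$, respectively. We have

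$$\frac{\hat F(t)}t=\int\frac{\ln(1+tx)}{2t}\,d\hat\mu,\qquad\frac{1-e^{-2\hat g(t)}}t=\int\frac x{1+tx}\,d\hat\nu .$$

Both integrands extend continuously to $t=0$. Hence, for every $T$,

$$\hat F/F\to1\quad\text{and}\quad\hat g/g\to1\qquad\text{uniformly on }(0,T]. \tag{9}$$

For large $t$ and any $x_0>0$, we have

$$\hat g\le\tfrac12\ln(1+Ct),\quad g\ge\tfrac12\ln t,\quad \hat F\ge\tfrac12\hat\mu(x_0,\infty)\ln(tx_0),\quad F\le\tfrac12\mu(0,\infty)\ln(1+Ct).$$

Choose $x_0$ small and then $T$ large. For large $n$ we obtain $\hat F\ge(1-\eta/4)F$ and $\hat g\le(1+\eta/2)g$ on all of $(0,\infty)$.

*Step 2: One coefficient vector.* For a standard Gaussian vector $z$ and a scalar $a$,

$$\mathrm E\exp\{-\tfrac t2\|z-av\|_V^2\}=\exp\{-n\hat F(t)-\tfrac t2a^2\|v\|_{V_t}^2\}. \tag{10}$$

Take $z=Zb/|b|$ and $a=1/|b|$. Markov's inequality gives, for each $b\ne0$,

$$\Pr(\|v-Zb\|_V\le\|v\|_{V_t})\le e^{-n\hat F(t)}.$$

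*Step 3: A net.* We may assume $y\ge1/n$, since (4) is trivial otherwise. Normalize $\|v\|_V=1$ and let $t=F^{-1}(y)$.

The squared distance from a column of $V^{1/2}Z$ to the span of the other columns is at least $c\chi^2_\nu$, with $\nu\ge cn$. The smallest singular value is at least $k^{-1/2}$ times the least of these distances. Also $\Pr(\chi^2_\nu\le\delta^2)\le\delta^\nu$. Together with (8), this shows that all singular values of $V^{1/2}Z$ lie in $[1/L,L]$, where $L=ne^{Cy}$, outside an event of probability $(k+2)e^{-ny}$. The minimizer $\hat b$ then satisfies $|\hat b|\le L$.

Since $y\le G(y)\le\mu_2y$, we may enlarge $C$ so that

$$e^{-(1+\eta/2)G(y)}-e^{-(1+\eta)G(y)}\ge\eta/(2L).$$

Take an $\eta/(2L^2)$-net of the ball of radius $L$, with at most $(6L^3/\eta)^k$ points. If $\Gamma(Z)\ge(1+\eta)G(y)$, then some net point $b$ satisfies

$$\|v-Zb\|_V\le e^{-(1+\eta/2)G(y)}\le\|v\|_{V_t}<1 ,$$

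and so $b\ne0$. As $k=o(n)$, Step 2 and a union bound give the probability bound $n^{Ck}e^{-(1-\eta/2)ny}$.

Finally, Hölder's inequality for the Gaussian likelihood ratio gives, for any event $\mathcal E$,

$$\Pr(Z+\Xi\in\mathcal E)\le\Pr(Z\in\mathcal E)^{1-\eta/2}\exp(\|\Xi\|_F^2/\eta).$$

This proves (4). □

**Proof of Lemma 3.** Let $B=M\cap A$ and $h=h(M)$, and let $J$ be either $M\setminus A$ or $A\setminus M$. The Schur complement formula and Hadamard's inequality give

$$\sigma_{1n}^{2|J|}\det(X_J^\top W_BX_J)\le\frac{\Psi_{B\cup J}}{\Psi_B}\le\prod_{j\in J}(1+\sigma_{1n}^2\|X_j\|_W^2)\le(Cn\sigma_{1n}^2)^{|J|}.$$

Given $X_B$, the matrix $X_J$ equals $Z\Omega^{1/2}$ modulo the columns of $X_B$, where $Z$ is standard Gaussian and $\Omega\succeq I/\kappa$. So the determinant on the left dominates $c^{|J|}$ times a product of $|J|$ independent chi-squared variables, each with at least $cn$ degrees of freedom.

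For fixed $\eta>0$, the moment of order $-2/\eta$ of this determinant is therefore at most one when $n$ is large. Hence the determinant is below $p^{-\eta h}$ with probability at most $p^{-2h}$. At most $p^h$ models have $h(M)=h$, so uniformly

$$\ln(\Psi_M/\Psi_A)=2(|M|-s)\ln\sigma_{1n}+o(h\ln p).$$

Substituting in (2) gives (5). □

**Proof of Theorem 4.** Put $v_A=\alpha+\epsilon$. For each $r\ge1$, we have $v_A^\top W^rv_A/n\to\mu_r$ in probability. Indeed, the diagonal part of $\epsilon^\top W^r\epsilon$ obeys the weak law with bounded weights, the off-diagonal part has variance $O(n)$, and $\alpha^\top W^r\alpha=o_P(n)$. By passing to subsequences and conditioning, we may treat $v_A$ as nonrandom with these limits.

*Step 1: Reduction to a small family of models.* For a model $H$, let $\delta^H=\beta-b$ for the $b$ that attains $\Delta_H$. Put

$$\xi_H=X\delta^H,\qquad v_H=v_A+\xi_H,\qquad c^H=\Sigma\delta^H.$$

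Then $\xi_H\sim N(0,\Delta_HI)$ is independent of $X_H$, and $S_H=\|v_H\|_{W_H}^2$. Call an index $j$ *near* $H$ if $(c_j^H)^2>\Delta_H/n$. No element of $H$ is near $H$. Since $|c^H|^2\le\kappa\Delta_H$, at most $\kappa n$ indices are near $H$.

Given $M$, start from $M\cap A$ and repeatedly add the smallest index of $M$ that is near the current set. Call the final set $H$ the *core* of $M$. Then $M=H\cup K$, where $K\subset M\setminus A$ is disjoint from $H$ and contains no index near $H$.

Let $\mathcal H$ consist of the cores of all models with $|M\setminus A|\le k_n$, together with one minimizer $M_*$ in (6). This family is nonrandom. At most $s^\ell(\kappa n)^j$ cores have $|A\setminus H|=\ell$ and $|H\setminus A|=j$. So at most $n^{2h}$ members of $\mathcal H$ have $h(H)=h$. Since $h(H)\le2s+k_n=o(n/\ln n)$, we get $\ln|\mathcal H|=o(n)$.

*Step 2: The pairs $(W_H,v_H)$ are regular.* Apply (8) with $u=o(n)$ chosen so that $u-\ln|\mathcal H|\to\infty$. Uniformly in $H\in\mathcal H$, for each $r\ge1$,

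$$|\xi_H|^2\le2n\Delta_H,\qquad v_H^\top W^rv_H=n(1+\Delta_H)\{\mu_r+o(1)\}.$$

The matrix $Z=X_H\Sigma_{HH}^{-1/2}$ is standard Gaussian and independent of $v_H$. So (8) also gives $\|Z^\top WZ-nI\|=o(n)$ and $|Z^\top W^{i+1}v_H|^2=o(n)\|v_H\|_W^2$ for each $i\ge0$. With $\tilde v=W^{1/2}v_H$, it follows that $|P_HW^i\tilde v|=o(|\tilde v|)$.

Writing $Q=I-P_H$, we have $v_H^\top W_H^rv_H=\tilde v^\top(QW)^{r-1}Q\tilde v$ and

$$(QW)^{r-1}Q=W^{r-1}-\sum_{i=0}^{r-1}(QW)^{r-1-i}P_HW^i .$$

Therefore, uniformly,

$$v_H^\top W_H^rv_H=n(1+\Delta_H)\{\mu_r+o(1)\}. \tag{11}$$

By a diagonal argument, the pairs are uniformly regular on events $\mathcal R_H$ whose intersection has probability tending to one. Each $\mathcal R_H$ is determined by $(X_H,\xi_H)$, and we include $|\xi_H|^2\le2n\Delta_H$ in it.

The coefficient vector attaining $S_H$ has squared norm at most $C\|Y\|_W^2/n=O(1+|\beta|^2)$. Hence, by Condition A,

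$$S_H\le R_H\le S_H+O(1). \tag{12}$$

*Step 3: The fit of a core.* Let $H\ne A$, $B=H\cap A$, $J=H\triangle A$ and $h=|J|$. Write $X_J=Z\Omega^{1/2}$ modulo the columns of $X_B$, where $Z$ is standard Gaussian and independent of $X_B$. Apply (8) with $u=3h\ln n$. Uniformly in $H$,

$$\|Z^\top W_BZ-nI\|=o(n),\qquad |Z^\top W_Bv_A|^2\le Cnh\ln n .$$

Consequently, for each $\eta>0$ and all $\vartheta\in\mathbb R^h$,

$$\big|\,\|v_A+Z\vartheta\|_{W_B}^2-\|v_A\|_{W_B}^2-n|\vartheta|^2\big|\le\eta n|\vartheta|^2+C_\eta h\ln n .$$

For $M\in\{H,A\}$, the value $S_M$ is the minimum of $\|v_A+Z\vartheta\|_{W_B}^2$ over $\vartheta=\Omega^{1/2}(\beta-b)_J$ with $b$ supported on $M$. The minimum of $|\vartheta|^2$ over the same set is $\Delta_M$. Thus

$$|S_H-S_A-n\Delta_H|\le\eta n\Delta_H+2C_\eta h\ln n.$$

Since $S_A/n\to1$ and $h\ln n=o(n)$, we obtain uniformly

$$\tfrac N2\ln(S_H/S_A)=\{1+o(1)\}T_H+o(h\ln p). \tag{13}$$

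Let $\ell=|A\setminus H|$. We have $\Delta_H\ge|\beta_{A\setminus H}|^2/\kappa\ge\Delta_B/\kappa^2$. By concavity of the logarithm and (6),

$$T_H\ge\kappa^{-2}T_B\ge\kappa^{-2}\ell\,\overline\Lambda_n . \tag{14}$$

*Step 4: Summing over the remaining variables.* Fix $H\in\mathcal H$ and $1\le k\le k_n$. Let $K$ range over the $k$-sets that are disjoint from $H$ and contain no index near $H$. Given $(X_H,\xi_H)$, and modulo the columns of $X_H$,

$$X_K=(Z+\Xi)\Omega^{1/2},\qquad \Xi=\xi_H(c_K^H)^\top\Omega^{-1/2}/\Delta_H,$$

with $\Xi=0$ if $\Delta_H=0$. Here $Z$ is standard Gaussian, and the conditional covariance satisfies $\Omega\succeq(\kappa^{-1}-k/n)I$. On $\mathcal R_H$ we have $\|\Xi\|_F^2\le4\kappa k$, so Lemma 2 applies to $(W_H,v_H)$.

Define $y_K$ by $\frac12\ln(S_H/S_{H\cup K})=(1+\eta)G(y_K)$. Integrating (4) shows that $e^{(1-2\eta)ny_K}$ has conditional mean at most $n^{Ck}$. With $h=h(H)$, Markov's inequality gives

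$$\sum_Ke^{(1-2\eta)ny_K}\le p^{k+\eta(k+h)}=:e^{(1-2\eta)n\bar y},$$

except with probability $n^{Ck}p^{-\eta(k+h)}$. The sum of these probabilities over $H$ and $k$ tends to zero.

On the good event, $y_K\le\bar y$ for every $K$. Since $G'\ge1$, we have $G(y_K)\le G(\bar y)-(\bar y-y_K)$. Hence

$$\sum_K(S_H/S_{H\cup K})^{N/2}\le e^{N(1+\eta)G(\bar y)}\sum_Ke^{-(1-2\eta)n(\bar y-y_K)}\le e^{N(1+\eta)G(\bar y)}.$$

Concavity gives $G(\bar y)\le(\bar y/\tau_n)G(\tau_n)$, and $\ln p\le\underline\Lambda_n\le\mu_2\ln p$. As $\eta$ is arbitrary, uniformly

$$\ln\sum_K(S_H/S_{H\cup K})^{N/2}\le k\underline\Lambda_n+o\{(k+h)\ln p\}. \tag{15}$$

This is also true for $k=0$.

*Step 5: Part (i), models with $|M\setminus A|\le k_n$.* Choose $\eta_0\in(0,1)$ such that $(1+\eta_0)\underline\Lambda_n\le\Lambda_n\le(1-\eta_0)\overline\Lambda_n$ for large $n$. For a core $H$, write $\ell=|A\setminus H|$, $j=|H\setminus A|$ and $h=\ell+j$. Combine $R_M\ge S_M$ with (5), (12), (13) and (15). For $h+k\ge1$ this gives

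$$\ln\sum_{K}\frac{\pi(H\cup K)}{\pi(A)}\le-k(\Lambda_n-\underline\Lambda_n)-\big[(1-\eta_0/2)T_H-(\ell-j)\Lambda_n\big]+o\{(k+h)\ln p\}.$$

By (6), $(1-\eta_0)T_H\ge(\ell-j)_+\Lambda_n$. By (14), the bracket is therefore at least

$$(j-\ell)_+\Lambda_n+\frac{\eta_0\ell\Lambda_n}{2\kappa^2}\ge\frac{\eta_0h\ln p}{4\kappa^2}.$$

Also $\Lambda_n-\underline\Lambda_n\ge\eta_0\ln p$. The total odds of these models against $A$ are thus at most $\sum_{h+k\ge1}n^{2h}p^{-c(h+k)}$, which tends to zero.

*Step 6: Part (i), larger models.* Let $k=|M\setminus A|>k_n$ and $\ell=|A\setminus M|$. Form $M'$ by keeping $M\cap A$ and $k_n$ elements of $M\setminus A$. Use $\Psi_M\ge\Psi_{M'}$ and $R_M\ge0$, and apply (5) to $M'$. Since $R_A=O(n)$, we get

$$\frac{\pi(M)}{\pi(A)}\le\omega_n^{k-k_n}\exp\big[(\ell-k_n)\Lambda_n+O(n\ln n)+o\{(\ell+k_n)\ln p\}\big].$$

Here $\ell\ln p\le\ell\Lambda_n\le s\overline\Lambda_n\le T_\emptyset=O(n\ln n)$. Moreover,

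$$\sum_M\omega_n^{k-k_n}\le2^s\sum_{k>k_n}\frac{p^k\omega_n^{k-k_n}}{k!}\le2^sp^{k_n}e^{p\omega_n}.$$

The total odds are therefore at most $\exp\{-k_n(\Lambda_n-\ln p)+o(k_n\ln p)\}$, which tends to zero. This proves (i).

*Step 7: Part (ii), large penalty.* Suppose that $\liminf\Lambda_n/\overline\Lambda_n>1$. For $H=M_*$ we have $T_H=(\ell-j)\overline\Lambda_n$ with $\ell>j$. So (14) gives $h(H)\le2\ell\le2\kappa^2(\ell-j)$. By (5), (12) and (13),

$$\ln\frac{\pi(M_*)}{\pi(A)}\ge(\ell-j)\big[\Lambda_n-\{1+o(1)\}\overline\Lambda_n-o(\ln p)\big]\to\infty .$$

*Step 8: Part (ii), small penalty.* Suppose that $\Lambda_n\le(1-2\eta)\underline\Lambda_n$ for some $\eta>0$. Condition on $X_A$, take $(V,v)=(W_A,v_A)$, and use the notation of the proof of Lemma 2. Let $t=F^{-1}\{(1-\eta)\tau_n\}$. Then $t$ is bounded and $nt\asymp\ln p$.

Define $a>0$ by $a^2t|V_tv|^2=\operatorname{tr}V_t$. By (11), $a^2t\asymp1$. Put $\mathcal Q(z)=\|z-av\|_V^2$, and tilt the standard Gaussian law by $e^{-t\mathcal Q/2}$. The tilted law is $N(atV_tv,(I+tV)^{-1})$. Under it, direct calculation gives

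$$\mathrm E\mathcal Q=a^2\|v\|_{V_t}^2,\qquad\operatorname{var}\mathcal Q=O(n/t),\qquad\mathrm E|z|^2=n .$$

So the set

$$\mathcal E=\big\{z:\ |\mathcal Q(z)-a^2\|v\|_{V_t}^2|\le C\sqrt{n/t},\ \ |z|^2\le4n\big\}$$

has tilted probability at least $1/2$. By (9) and (10), its standard Gaussian probability is at least

$$\tfrac12\exp\{-n\hat F(t)-C\sqrt{nt}\}=p^{-1+\eta+o(1)}.$$

For $j\notin A$, write $X_j=\varsigma_jZ_j$ modulo the columns of $X_A$. Here $Z_j$ is standard Gaussian and independent of $X_A$, and $\varsigma_j^2\in[1/\kappa,\kappa]$. The correlation matrix of these residuals has norm at most $\kappa^2$. Each index therefore has correlation above $n^{-2}$ in absolute value with at most $\kappa^4n^4$ others. Greedy selection gives at least $p/n^5$ indices whose pairwise correlations are at most $n^{-2}$ in absolute value.

For two such indices, the joint density of $(Z_j,Z_{j'})$ on $\mathcal E\times\mathcal E$ is at most $1+O(1/n)$ times the product density. The number of selected indices with $Z_j\in\mathcal E$ thus has diverging mean, and variance of smaller order than the squared mean. With probability tending to one, such an index $j$ exists.

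Give this variable the bounded coefficient $1/(a\varsigma_j)$ and refit the coefficients on $A$. The ridge term is $O(1)$, as in (12). Therefore

$$R_{A\cup\{j\}}\le\mathcal Q(Z_j)/a^2+O(1)\le S_Ae^{-2\hat g(t)}+O(\sqrt{nt}).$$

By (5), (9) and the concavity of $G$,

$$\ln\frac{\pi(A\cup\{j\})}{\pi(A)}\ge nG\{(1-\eta)\tau_n\}-\Lambda_n-o(\ln p)\ge\eta\underline\Lambda_n-o(\ln p)\to\infty .$$

This completes the proof. □

**Proof of Corollary 5.** We have $\underline\Lambda_n/\ln p\to c_w(\tau)\ge1$. In (i), Condition A holds because $\lambda>1$, and $\Lambda_n/\ln p\to\lambda$. So Theorem 4(i) applies. In (ii), every subsequence has a further subsequence on which $\Lambda_n/\ln p$ tends to a limit below $c_w(\tau)$ or above $\mathcal I$. So Theorem 4(ii) applies. □

**Proof of Theorem 6.** Let $\mathcal U=\{tw:t>0,\ w\in\mathcal W_m\}$, which is a convex cone. For $u\in\mathcal U$ write

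$$F[u]=\tfrac12\langle\ln(1+u)\rangle,\qquad g[u]=\tfrac12\ln\frac{\langle u\rangle}{\langle u/(1+u)\rangle}.$$

Then $G_w(F[tw])=g[tw]$. The problem is to minimize $g[u]$ subject to $F[u]=x$. Since each $G_w$ is strictly increasing,

$$F[u]>x\quad\text{implies}\quad g[u]>G_m^*(x). \tag{16}$$

Put $\lambda=e^x$ and $r=1-1/\lambda$. If $F[u]=x$, then the Fejér–Riesz theorem and Jensen's formula give

$$1+u(\theta)=\lambda^2|\Phi(e^{\mathrm i\theta})|^2,\qquad\Phi(z)=1-\sum_{k=1}^m\varphi_kz^k,$$

where $\Phi$ has real coefficients and no zeros in the closed unit disc. Since $u(0)=0$, we have $\Phi(1)=1/\lambda$, that is, $\sum\varphi_k=r$.

Let $1+\mathcal V=\langle|\Phi|^{-2}\rangle$. This is the variance of the autoregression with coefficients $\varphi_k$ and unit innovation variance. Parseval's identity gives

$$e^{2(g[u]-x)}-1=\frac{\lambda^2\sum\varphi_k^2+\mathcal V}{\lambda^2-1-\mathcal V}, \tag{17}$$

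where the denominator equals $\lambda^2\langle u/(1+u)\rangle>0$.

*Part (i).* The coefficients of $\Phi$ are bounded by $2^m$. So $\{u:F[u]=x\}$ is compact, and a minimizer exists. Suppose there were two, with midpoint $\bar u$. Strict concavity of $\ln(1+u)$ gives $F[\bar u]>x$. Concavity of $u/(1+u)$ gives $g[\bar u]\le G_m^*(x)$. This contradicts (16).

*Part (iii), the mixture.* Take $\varphi_k=\varphi=r/m$ for all $k$. Then $\lambda\Phi=1+(\lambda-1)(1-\psi)$ has real part at least one on the closed disc. Also

$$u=(\lambda-1)\{2w_0+(\lambda-1)|1-\psi|^2\}$$

is a multiple of $w_x^\circ$, and $F[u]=x$. Since $m\varphi<1$, the Yule–Walker equations for the first $m$ autocorrelations have a unique solution. In it, all of them equal $\rho=\varphi/\{1-(m-1)\varphi\}$. Hence

$$\mathcal V=\frac{m\varphi\rho}{1-m\varphi\rho}=\frac{(\lambda-1)^2}{(m+1)\lambda-1}.$$

With $\Theta=\{(m+1)\lambda+m-1\}/\{(m+1)\lambda-1\}$, the numerator in (17) is $(\lambda-1)^2\Theta/m$ and the denominator is $\lambda(\lambda-1)\Theta$. Their ratio is $r/m$, as claimed.

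*Part (iii), the lower bound.* For any feasible $u$, we have $\sum\varphi_k^2\ge r^2/m$. Let $\zeta_1,\dots,\zeta_m\in(-1,1)$ be the partial autocorrelations of the autoregression. The Durbin–Levinson recursion [1, Proposition 5.2.1] gives

$$\Phi(1)=\prod_j(1-\zeta_j),\qquad1+\mathcal V=\prod_j(1-\zeta_j^2)^{-1}.$$

The numbers $y_j=-\ln(1-\zeta_j)$ sum to $x$, and $y-\ln(2-e^{-y})$ is convex. With $y=x/m$, Jensen's inequality gives

$$\mathcal V\ge\ln(1+\mathcal V)=\sum_j\{y_j-\ln(2-e^{-y_j})\}\ge m\{y-\ln(2-e^{-y})\}\ge\frac{x^2}{m+x}.$$

The last step uses $e^{-y}+e^{y/(1+y)}\ge2$ for $y\ge0$. The left side equals $2$ at zero, and it is increasing because $(1+y)-(1+y)^{-1}\ge2\ln(1+y)$.

Substituting both bounds in (17) yields

$$m\{e^{2(g[u]-x)}-1\}\ge\frac{m\{(\lambda-1)^2+x^2\}+x(\lambda-1)^2}{m(\lambda^2-1)+x(\lambda^2-1-x)}\ge\frac{(\lambda-1)^2}{\lambda^2-1-x}=\varrho(x)\,r .$$

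The second inequality is equivalent to $x(\lambda^2-1-x)\ge(\lambda-1)^2$, which holds term by term in powers of $x$. Since $0<\varrho\le1$, we have $\ln(1+\varrho r/m)\ge\varrho\ln(1+r/m)$. This gives the stated lower bound.

The limits of $\varrho$ are immediate. The bound $\varrho>5/6$ follows from

$$6(\lambda^2-\lambda)-5(\lambda^2-1-x)\ge x(1-x+x^2/3)>0 .$$

*Part (ii), the limits.* Spectra in $\mathcal W_m$ are bounded by $m+1$. The formula for $G'$ in the proof of Lemma 1 then shows that $G_w(x)/x\to\langle w^2\rangle$ uniformly on $\mathcal W_m$ as $x\to0$. Every limit point of $w_x^*$ therefore minimizes $\langle w^2\rangle$, and so equals $w_0$.

For the minimizer, (17) and part (iii) give $\sum\varphi_k^2\le r/m$. Hence

$$\sum_k(\varphi_k-r/m)^2\le r(1-r)/m\to0\qquad\text{as }x\to\infty.$$

Thus $u/\lambda^2\to|1-\psi|^2$, which means that $w_x^*\to w_\infty$.

*Part (ii), strict suboptimality of $w_0$.* Let $m\ge2$, and let $u=tw_0$ with $F[u]=x$. Put $\chi(\theta)=\cos\theta-\cos2\theta$. Since $|\chi|\le C(1-\cos\theta)\le Cmw_0$, we have $u+\eta\chi\in\mathcal U$ for small $\eta>0$.

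Let $\phi$ be the characteristic function of the uniform law on $\{-m,\dots,m\}$. Then $w_0=\frac{2m+1}{2m}(1-\phi)$. So $(1+u)^{-1}$ and $(1+u)^{-2}$ are convergent power series in $\phi$ with positive coefficients.

Now $\langle\chi\phi^j\rangle$ is the mass at $1$ minus the mass at $2$ of the $j$-fold convolution of this uniform law. It is nonnegative, because convolution preserves symmetric unimodality, and it is positive for $j=2$. Therefore

$$\langle\chi\rangle=0,\qquad\langle\chi/(1+u)\rangle>0,\qquad\langle\chi/(1+u)^2\rangle>0 .$$

For small $\eta>0$ it follows that $F[u+\eta\chi]>x$ and $g[u+\eta\chi]<g[u]$. By (16), $G_{w_0}(x)=g[u]>G_m^*(x)$.

*Part (iv).* Put $u_n(\theta)=n^{-1}\sum_{j,k}W_{jk}\cos(j-k)\theta$. This is a bounded nonnegative cosine polynomial of degree at most $m$, and it vanishes at zero. Along a subsequence, $u_n\to u\in\mathcal U$ with $\langle u\rangle=\int y\,d\mu(y)$.

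The diagonal entries of $W$ in the Fourier basis are $u_n(2\pi k/n)$. Jensen's inequality therefore gives $\int\Upsilon\,d\mu\le\langle\Upsilon(u)\rangle$ for every continuous concave $\Upsilon$. Apply this to $\ln(1+ty)$ and to $y/(1+ty)$, with $t=F^{-1}(x)$. We get $F[tu]\ge x$ and $g[tu]\le g(t)=G_\mu(x)$. Hence $G_m^*(x)\le g[tu]\le G_\mu(x)$. □

## 5. Discussion

Under Conditions A–D, the cost of a difference sequence for variable selection is the whole function $G_w$. Its slope at zero is the classical variance factor, and its excess over the identity at infinity is $-\frac12\langle\ln w\rangle$. For $m\ge2$, different sequences minimize these two quantities. The mixture (7) links them, and its loss is within a factor $6/5$ of the optimum in every dimension.

Theorem 4 does not contain the consistency theorem of [17], which also allows polynomial $p$ and non-Gaussian designs. Our conditions also exclude compound symmetric covariance matrices and covariates that depend on $U$. We have not treated the edges of the window or the cost of sampling from the posterior.

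We have no closed form for $w_x^*$ when $m\ge2$, but it can be found by convex optimization. By (16), $e^{2G_m^*(x)}$ is the least $P$ for which the concave function $F[u]$ reaches $x$ on the convex set $\{u\in\mathcal U:\langle u\rangle\le P\langle u/(1+u)\rangle\}$.
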